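# Exact Penalties and a Sharp Lyusternik Theorem for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider constraint sets defined by finitely many continuously differentiable equalities and inequalities, together with a polyhedral set constraint. We show that if such a set admits an exact penalty at a point, then a local diffeomorphism tangent to the identity carries the whole cone of first order feasible variations into the set. If the constraint gradients are Lipschitz continuous, the Jacobian of this map can be made Hölder continuous with exponent $(\sqrt5-1)/2$. This exponent is best possible, even for quadratic constraints. When there is no set constraint, quasinormality raises the exponent to 1, but it does not ensure a twice differentiable map. In the same case, we show that a point is pseudonormal if and only if, in suitable coordinates, the equality constraints are linear and the inequality constraints lie below their linearizations.

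## 1. INTRODUCTION

We consider a constraint set

$$C=X\cap\{x\mid h_1(x)=0,\dots,h_m(x)=0\}\cap\{x\mid g_1(x)\le0,\dots,g_r(x)\le0\}\tag{1.1}$$

and a point $x^*\in C$. Throughout, the functions $h_i,g_j:\Re^n\to\Re$ are continuously differentiable and $X$ is a polyhedron, possibly $\Re^n$. A prime denotes transposition, $D$ denotes the Jacobian, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A map is of class $C^{1,\beta}$, $0<\beta\le1$, if its Jacobian is Hölder continuous with exponent $\beta$ near the point of interest. We write $T_X$ and $N_X$ for tangent and normal cones. The *cone of first order feasible variations* is

$$V=\{y\in T_X(x^*)\mid \nabla h_i(x^*)'y=0\text{ for all }i,\ \ \nabla g_j(x^*)'y\le0\text{ for all active }j\}.$$

We always have $T_C(x^*)\subset V$, and $x^*$ is called *quasiregular* if equality holds.

Bertsekas and Ozdaglar [BeO02] organized the theory of constraint qualifications around three properties. To state them, call $(\lambda,\mu)$ *abnormal* if $\mu\ge0$, $\mu_j=0$ for inactive $j$, and

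$$-\Big(\sum_i\lambda_i\nabla h_i(x^*)+\sum_j\mu_j\nabla g_j(x^*)\Big)\in N_X(x^*).$$

(a) The point $x^*$ is *pseudonormal* if there is no abnormal pair for which $\sum_i\lambda_ih_i+\sum_j\mu_jg_j$ is positive along some sequence in $X$ converging to $x^*$.

(b) The point $x^*$ is *quasinormal* if there is no nonzero abnormal pair for which all terms $\lambda_ih_i$, $\mu_jg_j$ with nonzero multiplier are simultaneously positive along such a sequence.

(c) The set $C$ *admits an exact penalty* at $x^*$ if, whenever $x^*$ is a strict local minimum over $C$ of a $C^1$ function $f$, it is a local minimum over $X$ of $f+cP$ for some $c>0$. Here $P=\sum_i|h_i|+\sum_jg_j^+$ and $g_j^+=\max\{0,g_j\}$.

For convex $X$, each property implies the next ([BeO02], Props. 6 and 7; we use the numbering of the report version). These properties are formulated in terms of multipliers and cost functions. We ask what they imply about the shape of $C$, and specifically whether $C$ must contain a smoothly bent copy of $V$.

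**Definition 1:** A *chart* at $x^*$ is a $C^1$ map $\Phi$ from a neighborhood of $0\in\Re^n$ into $\Re^n$ with $\Phi(0)=x^*$ and $D\Phi(0)=\mathrm{Id}$. It is a *tent map* if $\Phi(y)\in C$ for all $y\in V$ near 0.

If a tent map exists, $V$ is a smooth tent of $C$ in the sense of Boltyanskii [Bol75], and $x^*$ is quasiregular. For equality constraints with independent gradients, the existence of a tent map is the finite-dimensional form of Lyusternik's theorem [Lyu34].

The classical constraint qualifications for $X=\Re^n$ give tent maps easily. With linear equalities and concave inequalities, we may take $\Phi(y)=x^*+y$. Under the Mangasarian–Fromovitz condition with $C^\infty$ data, we may straighten the equalities and then compose with $y\mapsto y+K\|y\|^2d$, where $d$ is the Mangasarian–Fromovitz direction and $K$ is large. Under (a)–(c), however, the dimension of $C$ may change from point to point, and the implicit function theorem does not apply directly.

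Our main result (Prop. 3) is that admittance of an exact penalty nonetheless yields a tent map. If the constraint functions are of class $C^{1,\beta}$, the map can be taken of class $C^{1,\alpha}$, where $\alpha>0$ solves

$$\alpha(1+\alpha)=\beta.\tag{1.2}$$

This exponent is optimal for every $\beta\in(0,1]$. For $\beta=1$, the order of smoothness $1+\alpha$ is the golden ratio, and it does not improve when the data are smoother. The table summarizes our conclusions for $C^\infty$ constraint functions.

| Assumption at $x^*$ | A tent map exists of class | One need not exist of class |
|---|---|---|
| $X=\Re^n$; the classical conditions above | $C^\infty$ | |
| $X=\Re^n$; (a) or (b) | $C^{1,1}$ | $C^2$ |
| $X$ polyhedral; (a), (b), or (c) | $C^{1,\alpha}$, $\alpha=(\sqrt5-1)/2$ | $C^{1,\gamma}$, for any $\gamma>\alpha$ |

Property (c) is equivalent to a local error bound, also known as metric subregularity (Lemma 1). Error bounds have been derived from quasinormality by Minchenko and Tarakanov [MiT11], and from weak constant rank conditions by Andreani et al. [AHS12]. Benko, Červinka, and Hoheisel [BCH19] treat further conditions and express pseudonormality as a local maximality property.

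It is well known that an error bound implies quasiregularity, which concerns one direction at a time. The closest geometric result that we know is due to Lewis, Nicolae, and Tian [LNT24], who join nearby points of amenable and prox-regular sets by almost straight feasible $C^1$ paths. We are not aware of an earlier result that produces a smooth image of the entire cone $V$ from an error bound, or that identifies the exponent (1.2).

Our construction solves a smooth selection problem. Related work includes Ilmanen's insertion lemma [Ilm93], the finiteness principles of Fefferman, Israel, and Luli [FIL16], and the study of linear inequalities on the real line by Jiang and Luli [JiL26]. We use analytic centers, whose one-sided differentiability with respect to the right-hand side was studied by Holder, Sturm, and Zhang [HSZ98].

In Section 2, we reduce the constraints to a standard form. In Section 3, we estimate the derivative of an analytic center, uniformly as the polytope degenerates. In Section 4, we use this estimate to construct a feasible graph for the nonlinear system, and in Section 5, we prove the main result. In Section 6, we characterize quasinormality and pseudonormality in terms of charts. Section 7 contains the examples that establish sharpness. Nonpolyhedral sets $X$ are not treated.

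## 2. ERROR BOUNDS AND A STANDARD FORM

The "if" part of the following lemma is classical [Cla83]. The converse is elementary, and we include it for completeness.

**Lemma 1:** The set $C$ admits an exact penalty at $x^*$ if and only if there is a $\kappa>0$ such that $\operatorname{dist}(x,C)\le\kappa P(x)$ for all $x\in X$ near $x^*$.

**Proof:** If the bound holds and $f$ has local Lipschitz constant $L$, then comparison with a nearest point of $C$ gives $f(x)\ge f(x^*)-L\kappa P(x)$ for $x\in X$ near $x^*$.

If the bound fails, there is a sequence $\{x^k\}\subset X$ converging to $x^*$ with $\delta_k=\operatorname{dist}(x^k,C)>k^2P(x^k)$. Passing to a subsequence, we may assume that the closed balls with centers $x^k$ and radii $\delta_k/2$ are disjoint. Let $q\ge0$ be a smooth function whose zero set is the closed set $\{x^*,x^1,x^2,\dots\}$. Let $\varphi\ge0$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Define

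$$f(x)=q(x)-\sum_k\frac{\delta_k}{k}\,\varphi\Big(\frac{2(x-x^k)}{\delta_k}\Big).$$

The terms of the series have disjoint supports and $C^1$ norms tending to 0, so $f$ is $C^1$. Since $f=q$ on $C$, the point $x^*$ is a strict minimum over $C$. However, $f(x^k)+cP(x^k)\le-\delta_k/k+c\delta_k/k^2<0=f(x^*)$ for $k>c$. **Q.E.D.**

We now translate $x^*$ to the origin, list the inequalities defining $X$ among the constraints, split each equality into two inequalities, and discard the inactive constraints. After relabeling, we obtain near the origin the *standard form*

$$C=\{x\mid g_j(x)\le0,\ j=1,\dots,r\},\qquad g_j(x)=a_j'x+b_j(x),$$

where $b_j(0)=0$ and $\nabla b_j(0)=0$. Thus $V=\{y\mid a_j'y\le0\text{ for all }j\}$.

Hoffman's theorem [Hof52] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities, with a constant that depends only on the coefficient matrix. Projecting first onto $X$, and using the local Lipschitz continuity of $P$, we see that the bound of Lemma 1 is equivalent, after a change of $\kappa$, to

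$$\operatorname{dist}(x,C)\le\kappa\max_jg_j^+(x),\qquad\text{for all }x\in\Re^n\text{ near }0.\tag{2.1}$$

Let $\Lambda=\{\mu\ge0\mid\sum_j\mu_ja_j=0\}$, and let $I$ be the union of the supports of the vectors in $\Lambda$. By Tucker's theorem of the alternative [Tuc56], some $\mu^0\in\Lambda$ has support $I$, and some vector $d$ satisfies

$$a_j'd=0\quad(j\in I),\qquad a_j'd\le-1\quad(j\notin I).\tag{2.2}$$

Define

$$U=\operatorname{span}\{a_j\mid j\in I\},\qquad W=U^\perp,$$

and write $y=y_U+y_W$ for the corresponding decomposition. The existence of $\mu^0$ implies that $V\subset W$. It also implies that, for some $\gamma_0>0$,

$$\max_{j\in I}a_j'u\ge\gamma_0\|u\|,\qquad\forall\ u\in U,\tag{2.3}$$

provided $I$ is nonempty. We write $G=(g_j)_{j\in I}$ and $b=(b_j)_{j\in I}$, and we let $A:U\to\Re^I$ be the injective map $Au=(a_j'u)_{j\in I}$. We view $\Lambda$ as a subset of $\Re^I$. Note that $\mu'G(x)=\mu'b(x)$ for all $\mu\in\Lambda$.

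A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at 0. For such a function, $\omega(t)/t$ is nonincreasing. A map $F$ *has modulus* $\omega$ if $\|F(v)-F(w)\|\le\omega(\|v-w\|)$ for all $v,w$.

We fix a modulus $\omega$ for $Db$ and for all the gradients $\nabla b_j$ on a ball around the origin. For data of class $C^{1,\beta}$, we take $\omega$ to be a multiple of $t^\beta$. The letter $K$ denotes constants that may change from line to line.

## 3. ANALYTIC CENTERS OF COLLAPSING POLYTOPES

In this section $I$ is nonempty, and all constants depend only on $A$. For a positive diagonal matrix $\Delta$, let

$$B_\Delta=(A'\Delta A)^{-1}A'\Delta.$$

By a theorem of Dikin, proved independently by Stewart [Ste89] and Todd [Tod90], there is a constant $\chi$ such that

$$\|B_\Delta\|\le\chi\qquad\text{for all positive diagonal }\Delta.\tag{3.1}$$

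Let $\Gamma=\{c\mid Au<c\text{ for some }u\in U\}$. For $c\in\Gamma$, the polyhedron $\{u\mid Au\le c\}$ is bounded by Eq. (2.3). Its *analytic center* $T(c)$ is the maximizer of $\sum_j\log(c_j-a_j'u)$. It is characterized by the requirement that the slack $s(c)=c-AT(c)$ satisfy

$$s(c)>0,\qquad\sum_{j\in I}\frac{a_j}{s_j(c)}=0.\tag{3.2}$$

The map $T$ is smooth on $\Gamma$ and positively homogeneous. Differentiating Eq. (3.2), we obtain

$$DT(c)=B_\Delta,\qquad\Delta=\operatorname{diag}\big(s_j(c)^{-2}\big).$$

The second derivatives of $T$ may be unbounded near the boundary of $\Gamma$. The next lemma is what allows us to control compositions with $T$ in spite of this.

**Lemma 2:** For each $c\in\Gamma$ and $j\in I$, there are $\mu^+,\mu^-\in\Lambda$ such that

$$\nabla s_j(c)=\mu^+-\mu^-,\qquad\|\mu^\pm\|\le K,\qquad c'\mu^\pm\le r\,s_j(c).$$

**Proof:** Write $s=s(c)$ and $Q=Ds(c)=\mathrm{Id}-AB_\Delta$. Then $QA=0$ and $\|Q\|\le K$. The matrix $\Delta^{1/2}Q\Delta^{-1/2}$ is an orthogonal projection, so its entries have magnitude at most 1. Hence the $j$th row $\lambda$ of $Q$ satisfies

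$$A'\lambda=0,\qquad\|\lambda\|\le K,\qquad|\lambda_i|\le s_j/s_i\quad(i\in I).$$

Consider the following linear system in $\mu$:

$$A'\mu=0,\qquad|\lambda_i|\le\mu_i\le s_j/s_i\quad(i\in I).$$

By Eq. (3.2), it has the solution $\mu_i=s_j/s_i$. Its coefficient matrix depends only on $A$, and its violation at $\mu=0$ is at most $\|\lambda\|$. By Hoffman's theorem, it has a solution with $\|\mu\|\le K$. The vectors $\mu^\pm=(\mu\pm\lambda)/2$ belong to $\Lambda$, and $c'\mu^\pm=s'\mu^\pm\le s'\mu\le rs_j$. **Q.E.D.**

**Proposition 1:** Let $c(\cdot)$ be a $C^1$ map from an open Euclidean ball of radius $2R$ into $\Gamma$. Assume that $\|Dc\|\le L$ and that $Dc$ has modulus $\omega_c$. Then, on the concentric open ball of radius $R$, the Jacobian of $u=T\circ c$ has modulus $K_0\tilde\omega$, where

$$\tilde\omega(t)=\omega_c(t)+Lt/R$$

and $K_0$ depends only on $A$.

**Proof:** Let $\sigma(v)=s(c(v))$. We first show that, for $v$ in the smaller ball,

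$$\|\nabla\sigma_j(v)\|\le K\Big(\frac{\sigma_j(v)}t+\tilde\omega(t)\Big),\qquad\forall\ t>0.\tag{3.3}$$

The argument is that of Glaeser's inequality [Gla63]. Let $\mu$ be either of the vectors given by Lemma 2 at $c(v)$. The function $\phi(z)=\mu'c(z)$ is nonnegative on the larger ball, because $\mu\in\Lambda$ and $c(z)\in\Gamma$. For $t\le R$, a step of length $t$ along $-\nabla\phi(v)$ gives

$$0\le\phi(v)-t\|\nabla\phi(v)\|+\|\mu\|\,t\,\omega_c(t).$$

For $t>R$, we have $\|\nabla\phi(v)\|\le\|\mu\|L\le\|\mu\|\tilde\omega(t)$. Since $\phi(v)\le r\sigma_j(v)$ and $\nabla\sigma_j(v)=Dc(v)'(\mu^+-\mu^-)$, Eq. (3.3) follows.

Next, let $v,w$ lie in the smaller ball, and let $\delta=\|v-w\|$. We claim that

$$\Big(1-\frac{\sigma_j(w)}{\sigma_j(v)}\Big)^+\|\nabla\sigma_j(v)\|\le K\tilde\omega(\delta).\tag{3.4}$$

We may assume that $\sigma_j(w)<\sigma_j(v)$. Choose $t>0$ with $t\tilde\omega(t)=\sigma_j(v)$. By Eq. (3.3), we have $\|\nabla\sigma_j(z)\|\le K\tilde\omega(t)$ at all points $z$ of the smaller ball where $\sigma_j(z)\le\sigma_j(v)$. If $t\le\delta$, this proves the claim.

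If $t>\delta$, we integrate along the segment from $v$ to $w$, starting at the last point where $\sigma_j$ takes the value $\sigma_j(v)$. This gives

$$\sigma_j(v)-\sigma_j(w)\le K\delta\tilde\omega(t)=K(\delta/t)\sigma_j(v).$$

The left-hand side of Eq. (3.4) is then at most $K(\delta/t)\tilde\omega(t)\le K\tilde\omega(\delta)$, as claimed.

Finally, let $\Delta(v)=\operatorname{diag}(\sigma_j(v)^{-2})$, and let $\hat\Delta$ be the entrywise maximum of $\Delta(v)$ and $\Delta(w)$. We have

$$D\sigma(v)=Dc(v)-A\,Du(v),\qquad A'\Delta(v)D\sigma(v)=0,\qquad B_{\hat\Delta}A=\mathrm{Id}.$$

Therefore

$$B_{\hat\Delta}Dc(v)-Du(v)=B_{\hat\Delta}D\sigma(v)=B_{\hat\Delta}\big(\mathrm{Id}-\hat\Delta^{-1}\Delta(v)\big)D\sigma(v).$$

The $j$th diagonal entry of $\mathrm{Id}-\hat\Delta^{-1}\Delta(v)$ lies between 0 and $2(1-\sigma_j(w)/\sigma_j(v))^+$. By Eqs. (3.1) and (3.4),

$$\|B_{\hat\Delta}Dc(v)-Du(v)\|\le K\tilde\omega(\delta).$$

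The same bound holds at $w$, with the same matrix $\hat\Delta$. Since $\|B_{\hat\Delta}(Dc(v)-Dc(w))\|\le\chi\omega_c(\delta)$, the result follows. **Q.E.D.**

## 4. A FEASIBLE GRAPH

Given $v\in W$, we now seek $u\in U$ such that $v+u$ is feasible. The constraints indexed by $I$ read $Au\le-b(v+u)$, so we will look for a point $u$ that is the analytic center of the polytope determined by its own right-hand side. The error bound will ensure that a slight relaxation of this polytope is nonempty.

**Proposition 2:** Assume that the error bound (2.1) holds. Then there exist $\rho>0$, $K>0$, and a Lipschitz map $u$ from $W_\rho=\{v\in W\mid\|v\|<\rho\}$ into $U$ with the following properties:

(a) $\|u(v)\|\le K\|v\|\,\omega(\|v\|)$ for all $v\in W_\rho$.

(b) On the open subset of $W$ given by

$$\Omega=\{v\in W_\rho\mid g_j(v+u(v))<0\text{ for all }j\notin I\},$$

the map $u$ is $C^1$, and we have $v+u(v)\in C$ and $\|Du(v)\|\le K\omega(\|v\|)$.

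(c) If the closed ball in $W$ with center $v$ and radius $R$ lies in $\Omega$, then for $w\in W$ with $\delta=\|v-w\|<R$,

$$\|Du(v)-Du(w)\|\le K\Big(\omega(\delta)+\omega(\|v\|+R)\frac\delta R\Big).$$

**Proof:** If $I$ is empty or $W=\{0\}$, take $u=0$. Otherwise, choose $\rho$ so that the standard form, the modulus $\omega$, and Eq. (2.1) are valid for $\|x\|\le4\rho$, and so that

$$\chi\,\omega(4\rho)\le\tfrac14,\qquad r\kappa\,\omega(4\rho)\le\tfrac12,\qquad K_0\,\omega(4\rho)\le\tfrac14.\tag{4.1}$$

*Step 1: A regularized fixed point.* Let $\theta=3r/(3r+1)$. For $\epsilon>0$, define $\psi_\epsilon(t)=-\log(\epsilon-t)$ for $t\le\theta\epsilon$, and continue $\psi_\epsilon$ for $t>\theta\epsilon$ by its second order Taylor polynomial at $\theta\epsilon$. This function is $C^2$, and its derivatives $\dot\psi_\epsilon$ and $\ddot\psi_\epsilon$ are positive.

For $z\in\Re^I$, let $S_\epsilon(z)$ minimize

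$$\sum_{j\in I}\psi_\epsilon(a_j'u+z_j)$$

over $u\in U$. This function is strictly convex. It is also coercive, since by Eq. (2.3) one term grows quadratically, while the others decrease at most logarithmically. By the implicit function theorem, $S_\epsilon$ is $C^1$, and $DS_\epsilon=-B_\Delta$, where $\Delta$ is the diagonal matrix of the second derivatives of the terms. Thus $S_\epsilon$ has Lipschitz constant $\chi$. By scaling, $S_\epsilon(0)=\epsilon S_1(0)$.

For small $\epsilon$ and all $v\in W_\rho$, the map $u\mapsto S_\epsilon(b(v+u))$ sends the closed ball of radius $\rho$ in $U$ into its interior. By Eq. (4.1), it is a contraction with constant $1/4$. Let $u_\epsilon(v)$ be its fixed point, and put $x_\epsilon(v)=v+u_\epsilon(v)$. The implicit function theorem shows that $u_\epsilon$ is $C^1$, with

$$Du_\epsilon=-B_\Delta\,Db(x_\epsilon)\,Dx_\epsilon.\tag{4.2}$$

It follows that

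$$\|Du_\epsilon\|\le\tfrac13,\qquad\|Dx_\epsilon\|\le\tfrac43,\qquad\|Du_\epsilon(v)\|\le2\chi\,\omega(\|x_\epsilon(v)\|).\tag{4.3}$$

Also $u_\epsilon(0)=O(\epsilon)$. By the Arzelà–Ascoli theorem, $u_\epsilon$ converges uniformly to a Lipschitz map $u$ along a sequence $\epsilon\to0$, to which we restrict attention. In the limit, $\|v+u(v)\|\le2\|v\|$ and $\|u(v)\|\le\chi\|b(v+u(v))\|$. This proves (a).

*Step 2: Feasibility.* Fix a closed ball $\mathcal B\subset\Omega$ with center $v_0$ and radius $R$. For small $\epsilon$ and all $v\in\mathcal B$, the point $x=x_\epsilon(v)$ satisfies $\|x\|\le2(\|v_0\|+R)$ and $g_j(x)<0$ for $j\notin I$. We claim that

$$\bar g:=\max_{j\in I}g_j(x)<\theta\epsilon.\tag{4.4}$$

For $j\in I$, we have $g_j(x)=a_j'u_\epsilon(v)+b_j(x)$. The optimality condition for $S_\epsilon$ therefore says that the vector with components $\mu_j=\dot\psi_\epsilon(g_j(x))$ belongs to $\Lambda$. Let $\bar\mu=\dot\psi_\epsilon(\bar g)$ be its largest component.

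Suppose that $\bar g\ge\theta\epsilon$. Then $\bar\mu\bar g\ge\theta/(1-\theta)=3r$. Moreover, $\mu_jg_j(x)\ge-1$ for every $j$, because $t/(\epsilon-t)>-1$ for $t<0$. Hence

$$\mu'G(x)\ge\bar\mu\bar g-r\ge\tfrac23\bar\mu\bar g.$$

On the other hand, let $\bar x$ be a point of $C$ nearest to $x$. Then $\|\bar x\|\le4\rho$, and $\|x-\bar x\|\le\kappa\bar g$ by Eq. (2.1). Since $\mu'G=\mu'b$ and $\mu'G(\bar x)\le0$, we obtain

$$\mu'G(x)\le\mu'\big(b(x)-b(\bar x)\big)\le r\bar\mu\,\omega(4\rho)\,\kappa\bar g\le\tfrac12\bar\mu\bar g.$$

This contradiction proves Eq. (4.4).

Letting $\epsilon\to0$, we conclude that $v+u(v)\in C$ on $\Omega$. Furthermore, Eq. (4.4) places all the arguments of $\psi_\epsilon$ in its logarithmic range. Comparing with Eq. (3.2), we see that on $\mathcal B$,

$$u_\epsilon=T\circ c,\qquad\text{where}\quad c(v)=\epsilon\mathbf 1-b(x_\epsilon(v))\in\Gamma,$$

and $\mathbf 1$ is the vector of all ones.

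*Step 3: An estimate independent of $\epsilon$.* Put $L=\omega(2\|v_0\|+2R)$. On $\mathcal B$, we have $\|Db(x_\epsilon)\|\le L$, $\|Dc\|\le2L$, and $\|Du_\epsilon\|\le2\chi L$. For $v,w\in\mathcal B$ and $\delta=\|v-w\|$, the chain rule gives

$$\|Dc(v)-Dc(w)\|\le4\omega(\delta)+L\|Du_\epsilon(v)-Du_\epsilon(w)\|.\tag{4.5}$$

Let $\ell(v)$ be the distance from $v$ to the boundary of $\mathcal B$. Let $N$ be the least constant such that, for all interior points $v,w$ of $\mathcal B$,

$$\|Du_\epsilon(v)-Du_\epsilon(w)\|\le N\Big(\omega(\delta)+\frac{L\delta}{\ell(v)}\Big).\tag{4.6}$$

For fixed $\epsilon$, this constant is finite. Indeed, Eq. (4.2) is a uniformly invertible linear equation for $Du_\epsilon$. In it, $B_\Delta$ is Lipschitz on $\mathcal B$ by Eq. (4.4), and $Db(x_\epsilon)$ has modulus $2\omega$. So $Du_\epsilon$ has a modulus that is a multiple of $\omega$.

Fix an interior point $v$, and write $\ell=\ell(v)$. On the ball of radius $\ell/2$ around $v$, Eqs. (4.5) and (4.6) show that $Dc$ has modulus

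$$t\mapsto(4+2LN)\big(\omega(t)+Lt/\ell\big).$$

Applying Prop. 1 with inner radius $\ell/4$, we obtain for $\delta<\ell/4$

$$\|Du_\epsilon(v)-Du_\epsilon(w)\|\le K_0(12+2LN)\big(\omega(\delta)+L\delta/\ell\big).$$

For $\delta\ge\ell/4$, the left-hand side is at most $4\chi L\le16\chi L\delta/\ell$. Hence

$$N\le16\chi+12K_0+2K_0LN.$$

By Eq. (4.1), we have $2K_0L\le1/2$, so that $N\le32\chi+24K_0$.

The Jacobians $Du_\epsilon$ are thus equicontinuous on compact subsets of the interior of $\mathcal B$. It follows that $u$ is $C^1$ there and that $Du_\epsilon\to Du$. Passing to the limit in Eq. (4.3) completes the proof of (b). Passing to the limit in Eq. (4.6), with $v=v_0$, proves (c). **Q.E.D.**

## 5. TENTS UNDER AN EXACT PENALTY

The set $\Omega$ may miss the relative boundary of $V$, so we bend $V$ into $\Omega$ along the direction $d$ of Eq. (2.2).

This is the source of Eq. (1.2). Bending by $t^{1+\alpha}$ at distance $t$ from the origin limits the Hölder exponent to $\alpha$. At the resulting points, $Du$ has size $O(t^\beta)$, and it may vary by this much over a distance $t^{1+\alpha}$. This limits the exponent to $\beta/(1+\alpha)$. We choose $\alpha$ so that the two limits agree.

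Given a modulus $\eta$, define

$$\zeta(t)=\int_0^t\eta(\tau)\,d\tau,\qquad p(v)=v+\zeta(\|v\|)\,d.\tag{5.1}$$

Concavity gives $t\eta(t)/2\le\zeta(t)\le t\eta(t)$. The gradient of $\zeta(\|v\|)$ is $\eta(\|v\|)v/\|v\|$, extended by 0 at the origin, and it has modulus $3\eta$. Thus $p$ maps $W$ into $W$, we have $Dp(0)=\mathrm{Id}$, and $Dp$ has modulus $K\eta$.

**Lemma 3:** Let $u$ be a map satisfying part (a) of Prop. 2. There are constants $K_1,\gamma_1>0$ with the following property. If $\eta\ge K_1\omega$ near 0, then for all sufficiently small nonzero $v\in V$, we have

$$g_j(w+u(w))<0,\qquad\forall\ j\notin I,$$

for every $w\in W$ whose distance from $p(v)$ is at most $R(v)=\gamma_1\|v\|\eta(\|v\|)$.

**Proof:** Choose $\gamma_1$ with $\gamma_1\|a_j\|\le1/4$ for all $j$, and put $t=\|v\|$. For small $t$, the points $w$ in question satisfy $\|w\|\le2t$. For $j\notin I$, Eq. (2.2) gives

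$$a_j'w\le-\zeta(t)+\|a_j\|R(v)\le-t\eta(t)/4.$$

Therefore $g_j(w+u(w))\le-t\eta(t)/4+Kt\omega(t)$, where $K$ does not depend on $\eta$. This is negative if $K_1>4K$. **Q.E.D.**

We will use Whitney's extension theorem in the following form ([Whi34]; [Ste70], Ch. VI). Let $e$ and $F$ be continuous on a compact set $E$, and suppose that $e(w)-e(v)-F(v)(w-v)=o(\|w-v\|)$ uniformly on $E$. Then $e$ has a $C^1$ extension whose Jacobian on $E$ is $F$. If in addition $F$ is Hölder continuous with exponent $\alpha$ and the remainder is $O(\|w-v\|^{1+\alpha})$, the extension can be taken of class $C^{1,\alpha}$.

**Proposition 3:** Let $X$ be polyhedral, and assume that $C$ admits an exact penalty at $x^*$.

(a) There exists a tent map at $x^*$.

(b) If the constraint functions are of class $C^{1,\beta}$, $0<\beta\le1$, there exists a tent map of class $C^{1,\alpha}$, where

$$\alpha=\frac{\sqrt{1+4\beta}-1}{2}.$$

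**Proof:** By Lemma 1, the error bound (2.1) holds, so Prop. 2 provides a map $u$. Take $\eta=\sqrt\omega$ in case (a), and $\eta(t)=t^\alpha$ in case (b). In both cases $\eta(t)/\omega(t)\to\infty$ as $t\to0$, so Lemma 3 applies.

Let $E$ be the intersection of $V$ with a sufficiently small closed ball around 0. For nonzero $v\in E$, the closed ball in $W$ with center $p(v)$ and radius $R(v)$ lies in $\Omega$. We may also assume that $\|p(v)\|+R(v)\le2\|v\|$, that $R(v)<\|v\|$, and that $p$ has Lipschitz constant 2 on $E$.

Define $e(v)=u(p(v))$ on $E$. By Prop. 2,

$$p(v)+e(v)\in C,\qquad\forall\ v\in E.\tag{5.2}$$

Put $H(v)=Du(p(v))$ for $v\ne0$, and $H(0)=0$. By Prop. 2(b), $\|H(v)\|\le K\omega(\|v\|)$, and $H$ is continuous on $E$.

Let $v,w\in E$, with $\|w\|\le\|v\|=t$ and $t>0$, and let $\delta=\|v-w\|$. If $2\delta<R(v)$, we apply Prop. 2(c) to the points $p(v)$ and $p(w)$. Otherwise, we use the bound $K\omega(t)$ on both $H(v)$ and $H(w)$. In either case,

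$$\|H(v)-H(w)\|\le K\Big(\omega(\delta)+\omega(t)\min\Big\{1,\frac{\delta}{t\eta(t)}\Big\}\Big).$$

In case (b), we use the inequality $\min\{1,\xi\}\le\xi^\alpha$ and Eq. (1.2) to obtain

$$\|H(v)-H(w)\|\le K\big(\delta^\beta+t^{\beta-\alpha(1+\alpha)}\delta^\alpha\big)\le K\delta^\alpha.$$

Thus $F(v)=H(v)Dp(v)$ is continuous on $E$, and in case (b) it is Hölder continuous with exponent $\alpha$. The set $E$ is convex, and $e$ is Lipschitz, with derivative $F$ except possibly at 0. Hence

$$e(w)-e(v)=\int_0^1F\big(v+\tau(w-v)\big)(w-v)\,d\tau,\qquad\forall\ v,w\in E.$$

This verifies the hypotheses of Whitney's theorem. Let $\tilde e:W\to U$ be an extension of the corresponding class, and note that $\tilde e(0)=0$ and $D\tilde e(0)=0$. Define

$$\Phi(y)=y_U+p(y_W)+\tilde e(y_W).\tag{5.3}$$

This is a chart of the required class. Since $V\subset W$, Eq. (5.2) shows that $\Phi(E)\subset C$. **Q.E.D.**

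## 6. QUASINORMALITY AND PSEUDONORMALITY

In this section $X=\Re^n$. The two inequalities that replace an equality cannot be violated simultaneously. It follows that $x^*$ is quasinormal if and only if there are no nonzero $\mu\in\Lambda$ and sequence $x^k\to0$ such that $g_j(x^k)>0$ for all $j$ with $\mu_j>0$. Similarly, combining the two multipliers of each equality, we see that $x^*$ is pseudonormal if and only if each function $\mu'G$, $\mu\in\Lambda$, is nonpositive near 0.

By a *subsystem* we mean a subset of the inequalities of the standard form, with its own constraint set and its own cone of first order feasible variations.

**Proposition 4:** Let $X=\Re^n$. Then $x^*$ is quasinormal if and only if every subsystem has a tent map at $x^*$. If $x^*$ is quasinormal and the constraint functions are of class $C^{1,\beta}$, these maps can be taken of class $C^{1,\beta}$.

**Proof:** Assume that $x^*$ is quasinormal. Every subsystem is then quasinormal, so it suffices to construct a tent map for the full system.

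The subsystem indexed by $I$ admits an exact penalty, by Prop. 7 of [BeO02], and so it satisfies an error bound, by Lemma 1. We apply Prop. 2 to this subsystem. The spaces $U$ and $W$ are unchanged, but now $\Omega=W_\rho$. We obtain a map $u$ with $G(v+u(v))\le0$ on $W_\rho$. By Prop. 2(c) with $R=\rho/2$, its Jacobian has modulus $K\omega$ near 0.

Define $p$ by Eq. (5.1) with $\eta=K_1\omega$. By Lemma 3, the remaining constraints also hold at $p(v)+u(p(v))$ for all small $v\in V$. Hence Eq. (5.3), with $\tilde e=u\circ p$, defines a tent map whose Jacobian has modulus $K\omega$ near 0.

Conversely, suppose that a nonzero $\mu\in\Lambda$ with support $J$ and a sequence $x^k\to0$ violate quasinormality. Let $U$ and $W$ now refer to the subsystem indexed by $J$. All of its indices belong to its set $I$, so its cone of first order feasible variations is $W$.

Suppose that this subsystem has a tent map $\Phi$. Since $\Phi$ is a local diffeomorphism, we can write $x^k=\Phi(u^k+v^k)$, with $u^k\in U$ and $v^k\in W$ converging to 0. For $j\in J$, we have $g_j(\Phi(v^k))\le0$, and the gradient of $g_j\circ\Phi$ is continuous and equal to $a_j$ at 0. Therefore

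$$0<g_j(x^k)\le a_j'u^k+o(1)\|u^k\|,\qquad\forall\ j\in J.$$

For large $k$, this contradicts Eq. (2.3) applied to $-u^k$. **Q.E.D.**

One of the classical conditions that imply pseudonormality is linearity of the equality constraints together with concavity of the inequality constraints. What is used there is that a concave function lies below its linearization. The next proposition shows that, up to a change of coordinates, every pseudonormal point arises in this way.

**Proposition 5:** Let $X=\Re^n$. Then $x^*$ is pseudonormal if and only if there is a chart $\Phi$ such that, for all $y$ near 0,

$$h_i(\Phi(y))=\nabla h_i(x^*)'y\quad\text{for all }i,\qquad g_j(\Phi(y))\le\nabla g_j(x^*)'y\quad\text{for all active }j.\tag{6.1}$$

If $x^*$ is pseudonormal and the constraint functions are of class $C^{1,\beta}$, the chart can be taken of class $C^{1,\beta}$.

**Proof:** In the standard form, Eq. (6.1) says that $g_j(\Phi(y))\le a_j'y$ for all $j$. If this holds, then $\mu'G(\Phi(y))\le0$ for all $\mu\in\Lambda$. Since $\Phi$ is a local diffeomorphism, $x^*$ is pseudonormal.

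Conversely, assume pseudonormality. We first construct a $U$-valued map $u$ near $0\in\Re^n$ such that $Du$ has modulus $K\omega$ and

$$u(0)=0,\qquad Du(0)=0,\qquad Au(x)\le-b(x).$$

If $I$ is empty, take $u=0$. Otherwise, since $\Lambda$ is finitely generated, there is a single ball around 0 on which $\mu'b(x)\le0$ for all $\mu\in\Lambda$. By Farkas' Lemma, the system $Au\le-b(x)$ is solvable for each $x$ in this ball. Hence $\epsilon\mathbf 1-b(x)\in\Gamma$ for all $\epsilon>0$.

The maps $u_\epsilon(x)=T(\epsilon\mathbf 1-b(x))$ satisfy $u_\epsilon(0)=\epsilon T(\mathbf 1)$ and $Du_\epsilon(0)=0$. By Prop. 1, their Jacobians have a common modulus $K\omega$ on a smaller ball. A subsequential limit as $\epsilon\to0$ is the required map $u$.

Now define $\zeta$ by Eq. (5.1), with $\eta$ a large multiple of $\omega$, and put

$$\Theta(x)=x-u(x)-\zeta(\|x\|)\,d.$$

For $j\in I$, we have $a_j'\Theta(x)\ge a_j'x+b_j(x)=g_j(x)$. For $j\notin I$, we have

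$$a_j'\Theta(x)\ge g_j(x)-K\|x\|\omega(\|x\|)+\zeta(\|x\|)\ge g_j(x).$$

Since $D\Theta(0)=\mathrm{Id}$ and $D\Theta$ has modulus $K\omega$, the local inverse $\Phi=\Theta^{-1}$ has all the stated properties. **Q.E.D.**

## 7. EXAMPLES AND COUNTEREXAMPLES

The examples below show that the smoothness obtained above cannot be improved in general. They also place the existence of a tent map strictly between admittance of an exact penalty and quasiregularity. In all of them, $x^*=0$.

**Example 1**

This example shows that the exponent in Prop. 3(b) is optimal for every $\beta\in(0,1]$, even at a pseudonormal point. Write $x=(z,t,u)\in\Re^3\times\Re\times\Re$, and let

$$X=\{(z,t,u)\mid|z_1|+|z_2|\le z_3,\ t\ge0\}.$$

Let $\nu=t$ if $\beta=1$, and $\nu=\|(z,t)\|^\beta$ if $\beta<1$. Consider the four constraint functions

$$g_{1,2}=\pm\nu z_1-u,\qquad g_{3,4}=u-\nu(z_3\pm z_2).$$

For $\beta=1$, they are quadratic. For $\beta<1$, they are of class $C^{1,\beta}$, since each $\nu z_i$ is homogeneous of degree $1+\beta$ in $(z,t)$ and smooth away from the origin. We have

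$$C=\{x\in X\mid\nu|z_1|\le u\le\nu(z_3-|z_2|)\},\qquad V=\{x\in X\mid u=0\}.$$

Every vector of $N_X(0)$ has last component 0, so an abnormal multiplier must satisfy $\mu_1+\mu_2=\mu_3+\mu_4$. On $X$, we then have

$$\sum_j\mu_jg_j\le(\mu_1+\mu_2)\,\nu\,(|z_1|+|z_2|-z_3)\le0.$$

Thus the origin is pseudonormal, and $C$ admits an exact penalty there.

Let $\Phi$ be a tent map of class $C^{1,\gamma}$, $0<\gamma\le1$. Choose $M>0$ with $\|\Phi(y)-y\|\le M\|y\|^{1+\gamma}$ near 0. For small $t>0$, put $\ell=40Mt^{1+\gamma}$, and consider the following points of $V$:

$$y^{1,2}=(\pm\ell,0,\ell,t,0),\qquad y^{3,4}=(0,\pm\ell,\ell,t,0).$$

For small $t$, we have $\|y^i\|\le2t$, and hence $\|\Phi(y^i)-y^i\|\le\ell/10$. Moreover, the value of $\nu$ at $\Phi(y^i)$ is $(1+o(1))t^\beta$. Let $u^i$ be the last component of $\Phi(y^i)$. Feasibility of $\Phi(y^i)$ gives

$$u^1,u^2\ge(0.9-o(1))\,t^\beta\ell,\qquad u^3,u^4\le(0.2+o(1))\,t^\beta\ell.$$

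Therefore $u^1+u^2-u^3-u^4\ge t^\beta\ell$ for small $t$.

On the other hand, $y^1+y^2=y^3+y^4$, and all four points lie within $2\ell$ of $(0,0,0,t,0)$. When we expand $\Phi$ at that point, the affine terms cancel, and we obtain

$$|u^1+u^2-u^3-u^4|\le K\ell^{1+\gamma}.$$

It follows that $t^\beta\le Kt^{\gamma(1+\gamma)}$ for all small $t$. Hence $\gamma(1+\gamma)\le\beta$, that is, $\gamma\le\alpha$.

If the five inequalities defining $X$ are listed among the constraints, the error bound (2.1) still holds. So the exponent is also optimal for systems without a set constraint that admit an exact penalty.

Note also that the obstruction belongs to the set $C$ itself, because $V=T_C(0)$. By Prop. 4, no representation of $C$ with $X=\Re^5$ and with constraint functions of class $C^{1,\gamma}$, $\gamma>\alpha$, is quasinormal at the origin.

**Example 2**

This example shows that $C^{1,1}$ cannot be replaced by $C^2$ in Props. 4 and 5, even for quadratic constraints. It rests on the same failure of interpolation for the cone over a square that appears in the study of matrix inequalities [FNT17].

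Let $X=\Re^3$, write $x=(v_1,v_2,u)$, and consider the four quadratic inequalities expressed by

$$|v_1^2-v_2^2|\le u\le\tfrac32(v_1^2+v_2^2)-2|v_1v_2|.$$

Since $|v_1^2-v_2^2|+2|v_1v_2|\le\sqrt2\,(v_1^2+v_2^2)$, the lower bound never exceeds the upper bound. As in Example 1, the origin is pseudonormal. Here $V$ is the plane $u=0$.

Suppose that a tent map $\Phi$ is twice differentiable at 0. The last component of $\Phi(v,0)$ is then $q(v)+o(\|v\|^2)$ for a quadratic form $q$, and the first two components are $v+o(\|v\|)$. By scaling, $u=q(v)$ satisfies the displayed inequalities for every $v$. In particular,

$$q(1,0)\ge1,\qquad q(0,1)\ge1,\qquad q(1,1)\le1,\qquad q(1,-1)\le1.$$

This contradicts the identity $q(1,1)+q(1,-1)=2q(1,0)+2q(0,1)$. A chart satisfying Eq. (6.1) is a tent map, so no such chart is twice differentiable at 0 either.

**Example 3**

Here we compare the three properties mentioned at the start of the section, with $X=\Re^2$.

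The constraints $x_2\le0$ and $x_1^6+x_2^3\le0$, taken from Example 7 of [BeO02], have the tent map $\Phi(y)=(y_1,y_2-y_1^2)$. They do not admit an exact penalty, since $P(t,0)=t^6$, while the distance from $(t,0)$ to $C$ is of order $t^2$.

The single constraint $x_1^3-x_2^2\le0$ is quasiregular, with $T_C(0)=V=\Re^2$. It has no tent map, since the origin is not an interior point of $C$.

Finally, Prop. 3 implies that admittance of an exact penalty entails quasiregularity. Example 6 in the report version of [BeO02] asserts otherwise, for the constraint functions

$$g_1=1-(x_1+1)^2-x_2^2,\qquad g_2=x_1^2+(x_2+1)^2-1,\qquad g_3=-x_2.$$

However, in that example $C=\{0\}$ and $P(t,0)=t^2$ for $t>0$. The penalty is therefore not exact for the cost $f(x)=-x_1$, and there is no conflict with Prop. 3.

## REFERENCES

[AHS12] Andreani, R., Haeser, G., Schuverdt, M. L., and Silva, P. J. S., 2012. "Two New Weak Constraint Qualifications and Applications," SIAM J. on Optimization, Vol. 22, pp. 1109-1135.

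[BCH19] Benko, M., Červinka, M., and Hoheisel, T., 2019. "Sufficient Conditions for Metric Subregularity of Constraint Systems with Applications to Disjunctive and Ortho-Disjunctive Programs," arXiv:1906.08337.

[BeO02] Bertsekas, D. P., and Ozdaglar, A. E., 2002. "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization," J. Optimization Theory and Applications, Vol. 114, pp. 287-343.

[Bol75] Boltyanskii, V. G., 1975. "The Method of Tents in the Theory of Extremal Problems," Russian Math. Surveys, Vol. 30, No. 3, pp. 1-54.

[Cla83] Clarke, F. H., 1983. Optimization and Nonsmooth Analysis, Wiley, N. Y.

[FIL16] Fefferman, C., Israel, A., and Luli, G. K., 2016. "Finiteness Principles for Smooth Selection," Geometric and Functional Analysis, Vol. 26, pp. 422-477.

[FNT17] Fritz, T., Netzer, T., and Thom, A., 2017. "Spectrahedral Containment and Operator Systems with Finite-Dimensional Realization," SIAM J. on Applied Algebra and Geometry, Vol. 1, pp. 556-574.

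[Gla63] Glaeser, G., 1963. "Racine Carrée d'une Fonction Différentiable," Ann. Inst. Fourier, Vol. 13, pp. 203-210.

[Hof52] Hoffman, A. J., 1952. "On Approximate Solutions of Systems of Linear Inequalities," J. Research Nat. Bureau of Standards, Vol. 49, pp. 263-265.

[HSZ98] Holder, A. G., Sturm, J. F., and Zhang, S., 1998. "Analytic Central Path, Sensitivity Analysis and Parametric Linear Programming," Econometric Institute Report 9801/A, Erasmus University Rotterdam.

[Ilm93] Ilmanen, T., 1993. "The Level-Set Flow on a Manifold," Proc. Symposia in Pure Math., Vol. 54, Part 1, pp. 193-204.

[JiL26] Jiang, F., and Luli, G. K., 2026. "Smooth Solutions to Systems of Linear Inequalities on $\mathbb R$," arXiv:2606.22805.

[LNT24] Lewis, A. S., Nicolae, A., and Tian, T., 2024. "Local Geometry of Feasible Regions via Smooth Paths," arXiv:2408.06984.

[Lyu34] Lyusternik, L. A., 1934. "On Conditional Extrema of Functionals," Mat. Sbornik, Vol. 41, pp. 390-401.

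[MiT11] Minchenko, L., and Tarakanov, A., 2011. "On Error Bounds for Quasinormal Programs," J. Optimization Theory and Applications, Vol. 148, pp. 571-579.

[Ste70] Stein, E. M., 1970. Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, Princeton, N. J.

[Ste89] Stewart, G. W., 1989. "On Scaled Projections and Pseudoinverses," Linear Algebra and its Applications, Vol. 112, pp. 189-193.

[Tod90] Todd, M. J., 1990. "A Dantzig-Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm," Operations Research, Vol. 38, pp. 1006-1018.

[Tuc56] Tucker, A. W., 1956. "Dual Systems of Homogeneous Linear Relations," in Linear Inequalities and Related Systems, Kuhn, H. W., and Tucker, A. W., (Eds.), Princeton Univ. Press, Princeton, N. J., pp. 3-18.

[Whi34] Whitney, H., 1934. "Analytic Extensions of Differentiable Functions Defined in Closed Sets," Trans. Amer. Math. Soc., Vol. 36, pp. 63-89.
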